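# The Optimal Bi-Competitive Tradeoff for Smoothed Online Convex Optimization with Feedback Delay and Nonlinear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Smoothed Online Convex Optimization (SOCO) with delayed hitting costs and multi-step nonlinear switching costs, where the agent is advised by a trusted expert and an untrusted machine learning (ML) model. Li, Yang, Wierman and Ren showed how to remain $(1+\lambda)$-competitive against the expert. Their bound against the ML model has an error term that can grow linearly with the horizon, and they left the optimal tradeoff open.

We give a deterministic algorithm, Budget-Paced Learning (BPL), that satisfies both of their bounds on every instance. Its cost is also at most $(1+\varepsilon)c^*$ times the ML cost, plus a term independent of the horizon. Here $c^*$ is the least $c\ge1$ with
$$\arctan\sqrt\lambda+\arctan\sqrt{c-1}\ \ge\ \arccos\sigma,$$
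and $\sigma$ is an explicit function of the strong convexity and Lipschitz constants. No deterministic algorithm beats $c^*$ when feedback is delayed and the switching cost may vary with time. For a fixed switching cost, we prove lower bounds that match in the limits of weak and strong memory.

## 1 Introduction

In SOCO, an agent pays a hitting cost for each action and a switching cost that links the action to earlier ones. An ML-augmented algorithm receives suggested actions from an expert and from an ML model, and tries to compete with both.

For delayed feedback and nonlinear memory, the best guarantee we know of is Theorem 4.1 of Li et al. [1]. Let $A$ and $B$ be the total costs of the expert actions $x_t^\pi$ and the ML predictions $\tilde x_t$. Their algorithm, Robustness-Constrained Learning (RCL), has cost at most
$$\min\Big\{(1+\lambda)A,\ \big(\sqrt B+\sqrt{\kappa\Delta(\lambda)}\big)^2\Big\},\qquad \Delta(\lambda)=\sum_{t=1}^T\Big[\|\tilde x_t-x_t^\pi\|^2-\frac{\mu^2}{\kappa}\mathrm{cost}_t^\pi\Big]^+. \tag{1}$$
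Here $\mu=\sqrt{1+\lambda}-1$, $\kappa$ is a smoothness constant, and $\mathrm{cost}_t^\pi$ is the expert cost revealed at time $t$.

This bound gives no competitive ratio against the ML model: both terms can be $\Theta(T)$ while $B=O(1)$. The optimal bi-competitive tradeoff is posed as an open question in [1].

**Contributions.** Theorem 4.1 keeps the first term of (1), sharpens the second, and adds a third with ratio $(1+\varepsilon)c^*$ against the ML model. The ratio $c^*$ does not depend on the delay or the smoothness constant, and never exceeds $1+1/\lambda$.

Theorem 4.2 shows that $c^*$ is optimal for time-varying switching costs. Proposition 4.3 gives lower bounds for a fixed switching cost. Proposition 4.4 shows that RCL itself does not attain $c^*$, so a different algorithm is needed.

The main technical ingredient is a sharp substitute for Jensen's inequality (Lemma A.2). Nonlinear memory makes the total cost nonconvex in the trajectory, and the lemma bounds the cost of a convex combination of two trajectories.

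## 2 Related Work

Goel et al. [2] gave the optimal prediction-free algorithm, ROBD, for squared switching costs. It was extended to linear multi-step memory in [3], and to delay and nonlinear memory in [4].

Christianson et al. [5] introduced bi-competitive meta-algorithms for switching costs given by a norm, and showed that interpolating between two advisers helps. Rutten et al. [6] showed that squared switching costs rule out nontrivial consistency together with finite robustness when no additive term is allowed. The reservation costs of [1], on which our budget is based, also appear in the decentralized setting of [7].

Combining online algorithms is a classical topic. For paging, Fiat et al. [9] characterized the simultaneously achievable ratios by $\sum_i1/c_i\le1$. Our frontier reduces to this condition under strong memory. Randomized combinations for metrical task systems appear in [10, 11].

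Recently, Zhang et al. [8] combined two advisers with additive losses $O(1)$ and $O(\sqrt{T\log T})$. They assume no delay and a convex one-step switching cost. Our lower bounds exclude deterministic guarantees of that kind in the present setting.

Pricing a constraint by its current slack is a standard idea from approachability [12], drift-plus-penalty methods [13] and budget pacing [14]. We use it to choose the interpolation weight.

## 3 Model and Preliminaries

At each time $t=1,\dots,T$, the agent picks $x_t$ in a convex set $\mathcal X\subseteq\mathbb R^n$ and pays
$$C_t=f_t(x_t)+\tfrac12\|x_t-\delta_t(x_{t-p:t-1})\|^2 ,$$
where $p\ge1$ is the memory length.

**Assumption 1.** Each $f_t$ is nonnegative, $m$-strongly convex and $\beta$-smooth on $\mathbb R^n$, with $m>0$.

**Assumption 2.** Each $\delta_t$ is $L_i$-Lipschitz in $x_{t-i}$, and $L=\sum_{i=1}^pL_i>0$.

The agent knows these constants; $m$ and $\beta$ are called $\alpha_h$ and $\beta_h$ in [1]. We put $\kappa=\frac12\big(\beta+(1+L)^2\big)$.

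In the *fixed* model of [1], $\delta_t\equiv\delta$ is known in advance. In the *time-varying* model, $\delta_t$ is revealed at the start of step $t$, like the temporal costs in [7]. Our upper bound covers both models.

### 3.1 Feedback Delay

Before acting at time $t$, the agent receives the functions $f_\tau$ for a set of new indices $\mathcal D_t\subseteq\{t-q,\dots,t\}$. Each $f_\tau$ arrives by time $\tau+q$, and the arrival order is otherwise arbitrary.

### 3.2 Performance Metrics

Before acting, the agent also sees $x_t^\pi,\tilde x_t\in\mathcal X$. These sequences are arbitrary and share the agent's initial history. Their step costs, each computed on its own history, are $A_t$ and $B_t$.

We write $A(I)=\sum_{t\in I}A_t$ and $A=A([1,T])$, and likewise for $B$ and $C$. The quantity $\mathrm{cost}_t^\pi$ is the expert's switching cost at time $t$ plus $\sum_{\tau\in\mathcal D_t}f_\tau(x_\tau^\pi)$. Let
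$$g_t=\|\tilde x_t-x_t^\pi\|,\qquad D=\max_tg_t .$$

**Definition 1 (Attainable ratio).** Given $\lambda>0$, a ratio $c\ge1$ is *attainable* if some deterministic algorithm guarantees $C\le(1+\lambda)A$ and $C\le cB+o(T)$, uniformly over instances with $D\le1$.

Let $\sigma$ be the smallest number in $[0,1)$ satisfying
$$\frac{2L^2}{1-\sigma}\ \ge\ 1+\frac{2m}{1+\sigma}. \tag{2}$$
Thus $\sigma=0$ if $L^2\ge m+\frac12$. Otherwise $\sigma>0$ and (2) is an equality. Solving (2) gives
$$\sigma=\Big[\frac2\rho-1\Big]^+,\qquad \rho=\frac12\left(1+\frac{L^2-1}m+\sqrt{\Big(1+\frac{L^2-1}m\Big)^2+\frac4m}\right).$$
This $\rho$ coincides with the competitive ratio proved for ROBD under linear memory and no delay [3, Theorem 1]. Finally, define
$$c^*=c^*(\lambda,\sigma)=\sec^2\!\Big(\big[\arccos\sigma-\arctan\sqrt\lambda\big]^+\Big). \tag{3}$$

## 4 BPL: The Design and Analysis

### 4.1 Budget-Paced Online Algorithm

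RCL spends its robustness slack as soon as that moves it closer to the prediction. BPL attaches a price to the slack and spends it more slowly when little remains.

BPL plays $x_t=(1-\theta_t)x_t^\pi+\theta_t\tilde x_t$ with $\theta_t\in[0,1]$. Its distances to the two advisers are $e_t=\theta_tg_t$ and $\bar e_t=(1-\theta_t)g_t$, both zero for $t\le0$. Set
$$w=1+\frac1\mu,\qquad\Lambda=w\kappa,\qquad k_0=\frac{\beta+1+L}2,\qquad k_i=\frac{(1+L)L_i}2\quad(1\le i\le p).$$
Then $\sum_{i=0}^pk_i=\kappa$. For a sequence $z$, write $\langle z\rangle_t=\sum_{i=0}^pk_iz_{t-i}$.

**The budget.** A deviation $e_t$ from the expert is charged $\Lambda e_t^2$ immediately. When the true costs are known, BPL receives the refund
$$S_t=(1+\mu)A_t+w\langle e^2\rangle_t-C_t ,$$
which is nonnegative by Lemma A.1. Before acting at time $t$, it computes
$$Y_t=\mu(1+\mu)\sum_{\tau\le t}\mathrm{cost}_\tau^\pi-\Lambda\sum_{\tau<t}e_\tau^2+\sum_{\tau<t-q}S_\tau,\qquad W_t=2\Lambda\sum_{\tau<t}e_\tau\bar e_\tau+\sum_{\tau<t-q}S_\tau. \tag{4}$$
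The budget $Y_t$ is a conservative version of the slack in RCL's constraint. The nondecreasing quantity $W_t$ is the amount of budget that BPL may leave unspent while keeping the second bound in (1).

**The price.** A price $\zeta\in[0,1/\lambda]$ determines the weight
$$\theta(\zeta)=\frac{1-\lambda\zeta}{1-\lambda\zeta+\sigma(1+\lambda)\zeta}\quad(\zeta<1/\lambda),\qquad\theta(1/\lambda)=0. \tag{5}$$
For an accuracy $\varepsilon\in(0,1]$, let $\eta=\varepsilon/14$ and $N=6(1+1/\lambda)/\eta$. Let $\hat D_t$ be $\max_{\tau\le t}g_\tau$ rounded up to a number $2^j$ with $j\in\mathbb Z$, or $0$ if this maximum is $0$. Define
$$G_t=(p+q+1)(\Lambda+\kappa/\eta)\hat D_t^2,\qquad H_t=NG_t,\qquad M_t=NH_t .$$

**Algorithm 1 (BPL).** At each time $t$, compute (4) and apply the first rule that fits.

1. If $\hat D_t=0$, set $\theta_t=1$.
2. *Greedy step.* If $W_t<3M_t$, take the largest $\theta_t\in[0,1]$ with $\Lambda\theta_t^2g_t^2\le Y_t$.
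3. *Paced step.* Start a new *epoch*, setting $\bar Y\leftarrow Y_t$, if the previous step was not paced, if $\hat D_t\ne\hat D_{t-1}$, or if $|Y_t-\bar Y|\ge H_t$. Then take $\theta_t=\theta(\zeta)$ with $\zeta=\frac1\lambda\min\{1,[2-\bar Y/M_t]^+\}$.

BPL solves no optimization problem and needs neither $T$ nor $D$ in advance.

### 4.2 Analysis

**Theorem 4.1 (Cost bound).** *Let $p\ge1$, $q\ge0$, $\lambda>0$ and $\varepsilon\in(0,1]$. On every instance, the cost of BPL satisfies*
$$C\le\min\Big\{(1+\lambda)A,\ \ \big(\sqrt B+\sqrt{\kappa\Delta^*(\lambda)}\big)^2,\ \ (1+\varepsilon)c^*B+\Gamma(p+q+1)D^2\Big\},$$
*where*
$$\Delta^*(\lambda)=\max_{0\le\tau\le T}\sum_{t=1}^\tau\Big(g_t^2-\frac{\mu^2}\kappa\mathrm{cost}_t^\pi\Big)\le\Delta(\lambda),$$
*and $\Gamma=O(\varepsilon^{-4})$ depends only on $\varepsilon,\lambda,m,\beta,L$.*

The proof is in Appendix A.1. The first bound holds because the budget is never overdrawn. The second holds because BPL leaves the prediction only when its unspent budget is at most $W_t$. For the third, we show that an epoch's cost in excess of $c^*B$ is paid for by the budget it earns, valued at the current price. These payments telescope.

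The theorem implies (1), and the gain can be unbounded. Take $\delta(x)=x$, $x_0=0$, $f_t(x)=\frac\beta2(x-1)^2$, $x_t^\pi=0$, $\tilde x_t=1$ and $\lambda\le3$. Both terms of (1) are then $\Theta(T)$, while the third term above is $O(1)$.

The ratio (3) has three regimes.

| Regime | $c^*$ |
|---|---|
| $L^2\ge m+\frac12$ | $1+1/\lambda$ |
| $L^2<m+\frac12$ and $\lambda<\sigma^{-2}-1$ | $(1+\lambda)\big/\big(\sigma+\sqrt{\lambda(1-\sigma^2)}\big)^2$ |
| $L^2<m+\frac12$ and $\lambda\ge\sigma^{-2}-1$ | $1$ |

For example, with $L=\lambda=1$ we get $c^*\approx1.371$ for $m=1$ and $c^*\approx1.005$ for $m=4$.

**Robustness and consistency.** Let OPT be the offline optimal cost. Theorem 4.1 immediately gives the following.

**Corollary 4.1.1.** *If the expert is $CR$-competitive against OPT, then BPL is $(1+\lambda)CR$-competitive against OPT. If the predictions are optimal, then $C\le(1+\varepsilon)c^*\,\mathrm{OPT}+\Gamma(p+q+1)D^2$.*

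The consistency result in [1] requires the expert's switching cost to be bounded below at every step. Corollary 4.1.1 has no such condition. Its additive term makes it compatible with the impossibility result of [6].

### 4.3 Optimality of the Tradeoff

**Theorem 4.2 (Lower bound).** *Consider the time-varying model with any $0<m\le\beta$ and any $L_1,\dots,L_p$. Suppose that $q\ge1$, or that $q=0$ and $\sigma\ge1/4$. Then no ratio $c<c^*$ is attainable, even for $n=2$. Hence $c^*$ is the infimum of the attainable ratios.*

**Proposition 4.3 (Fixed switching cost).** *Consider the fixed model with $p=1$, $n=2$ and $q\ge1$. In each case below, there is an $L$-Lipschitz $\delta$ for which $c$ is not attainable.*

*(a) $\sigma>0$ and $1\le c<c^*(\lambda,\sigma_0)$, where $\sigma_0>0$ is given by $1-\sigma_0^2=\frac{1-\sigma^2}{1+L^2/m}$.*

*(b) $L>1$, $c\ge1$ and $\frac1{1+\lambda}+\frac1c>1+\frac m{L^2-1}$.*

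By (a), the value of $\lambda$ at which the optimal ratio reaches $1$ in the fixed model is $(1-o(1))(\sigma^{-2}-1)$ as $L^2/m\to0$. By (b), the optimal ratio tends to $1+1/\lambda$ as $(L^2-1)/m\to\infty$.

**Proposition 4.4 (RCL is suboptimal).** *For $p=q=1$ and $m=\beta$, RCL attains no ratio below $\frac{1+\lambda}{\lambda+1/\beta}$, even when $\delta\equiv0$.*

For fixed $L$ and $\lambda$ and large $m=\beta$, this is close to $1+1/\lambda$, whereas $c^*=1$.

## 5 Conclusion

BPL retains the worst-case cost bound of RCL and adds a competitive ratio against the ML model, with an additive term independent of the horizon. For delayed feedback and time-varying memory, this determines the optimal deterministic tradeoff.

**Limitations and future work.** The exact frontier remains open for a fixed $\delta$ between the two limits of Proposition 4.3, and for $q=0$ with $\sigma<1/4$. The lower bounds concern deterministic algorithms and arbitrary experts, so randomization or a particular expert may allow more. The constant $\Gamma$ is large and has not been optimized, and we have not evaluated BPL experimentally.

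## Appendix A. Proofs of the Results in Section 4

### A.1 Proof of Theorem 4.1 (Cost Bound)

We need four lemmas. Parts (a) and (b) of the first are versions of the smoothness inequalities used in [1, 3].

**Lemma A.1.** *For any choice of weights $\theta_t\in[0,1]$:*

*(a) $S_t\ge0$.*

*(b) $C_t\le(1+\nu)B_t+(1+1/\nu)\langle\bar e^2\rangle_t$ for all $\nu>0$.*

*(c) $C_t-B_t\le\nu^{-1}\big(S_t+2w\langle e\bar e\rangle_t\big)+\nu w\langle\bar e^2\rangle_t$ for all $\nu\in(0,1]$.*

*Proof.* We treat the hitting and switching costs separately and add the results. Let $r^2,a^2,b^2$ be the values of one of these costs for the agent, the expert and the ML model. Abbreviate $d_i=e_{t-i}$ and $\bar d_i=\bar e_{t-i}$ for $0\le i\le p$. Then
$$r\le a+\sum_i l_id_i,\qquad r\le b+\sum_i l_i\bar d_i , \tag{6}$$
with the following coefficients.

For the switching cost, $l_0=1/\sqrt2$ and $l_i=L_i/\sqrt2$. For the hitting cost, $l_0=\sqrt{\beta/2}$ and the other $l_i$ vanish. Indeed, nonnegativity and smoothness give $\|\nabla f_t\|^2\le2\beta f_t$, so $\sqrt{f_t}$ is $\sqrt{\beta/2}$-Lipschitz.

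Put $l=\sum_il_i$ and $k_i'=l\,l_i$. Summed over the two costs, $k_i'$ gives $k_i$, and $S'=(1+\mu)a^2+w\sum k_i'd_i^2-r^2$ gives $S_t$.

Part (b) follows from (6), Young's inequality and $(\sum l_i\bar d_i)^2\le\sum k_i'\bar d_i^2$.

Let $h=r/(wl)$. Using (6), $2ra\le(1+\mu)a^2+\frac{r^2}{1+\mu}$ and $\frac1w+\frac1{1+\mu}=1$, we get
$$w\sum k_i'(d_i-h)^2=w\sum k_i'd_i^2-2r\sum l_id_i+\frac{r^2}w\le w\sum k_i'd_i^2-2r(r-a)+\frac{r^2}w\le S' .$$
This proves (a). For (c), combine the last display with
$$r^2-b^2\le2r(r-b)\le2w\sum k_i'h\bar d_i\le w\sum k_i'\Big(2d_i\bar d_i+\frac{(d_i-h)^2}\nu+\nu\bar d_i^2\Big).\qquad\square$$

For $\sigma>0$ and $\theta\in(0,1)$, define the *cost weights*
$$u=\frac{1-\theta}{1-\theta+\sigma\theta},\qquad v=\frac\theta{\theta+\sigma(1-\theta)}. \tag{7}$$
For every $\sigma\ge0$, set $(u,v)=(1,0)$ at $\theta=0$ and $(u,v)=(0,1)$ at $\theta=1$. When $\sigma=0$, (5) produces only these two values of $\theta$.

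**Lemma A.2 (Mixing inequality).** *Suppose that $\sigma>0$ or $\theta\in\{0,1\}$. Let $\theta_t=\theta$ and $g_t\le\hat D$ on an interval $I$ and on the $p$ steps before it. Then*
$$C(I)\le uA(I)+vB(I)+p\kappa\hat D^2 .$$

*Proof.* The cases $\theta\in\{0,1\}$ are immediate. Otherwise let $\vartheta=\theta(1-\theta)$ and fix $t\in I$.

*Hitting cost.* Strong convexity gives
$$f_t(x_t)\le(1-\theta)f_t(x_t^\pi)+\theta f_t(\tilde x_t)-\tfrac m2\vartheta g_t^2 .$$
The numbers $\xi_0=u-(1-\theta)$ and $\xi_1=v-\theta$ are positive and satisfy $\frac1{\xi_0}+\frac1{\xi_1}=\frac{1+\sigma}{(1-\sigma)\vartheta}$. Apply strong convexity with weights proportional to $(\xi_0,\xi_1)$ and use $f_t\ge0$ to get
$$0\le\xi_0f_t(x_t^\pi)+\xi_1f_t(\tilde x_t)-\frac m2\cdot\frac{1-\sigma}{1+\sigma}\vartheta g_t^2 .$$
Adding the two inequalities gives
$$f_t(x_t)\le uf_t(x_t^\pi)+vf_t(\tilde x_t)-\frac{m\vartheta}{1+\sigma}g_t^2. \tag{8}$$

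*Switching cost.* Let $P=\delta_t(x_{t-p:t-1})$ and $\hat g_t=\sum_iL_ig_{t-i}$. Let $a^2/2$ and $b^2/2$ be the switching costs of the expert and the ML model, with $a,b\ge0$. By Assumption 2,
$$\begin{aligned}\|x_t-P\|^2&=(1-\theta)\|x_t^\pi-P\|^2+\theta\|\tilde x_t-P\|^2-\vartheta g_t^2\\&\le(1-\theta)(a+\theta\hat g_t)^2+\theta\big(b+(1-\theta)\hat g_t\big)^2-\vartheta g_t^2\\&\le ua^2+vb^2+\frac{2\vartheta}{1-\sigma}\hat g_t^2-\vartheta g_t^2 .\end{aligned}$$
The last line uses $(y+z)^2\le\frac{y^2}{1-\gamma}+\frac{z^2}\gamma$, first with $\gamma=(1-\sigma)\theta$ and then with $\gamma=(1-\sigma)(1-\theta)$.

Add half of this to (8). Equality in (2) and Cauchy–Schwarz give
$$C_t-uA_t-vB_t\le\frac{\vartheta}{1-\sigma}\big(\hat g_t^2-L^2g_t^2\big)\le\frac{\vartheta L}{1-\sigma}\sum_iL_i\big(g_{t-i}^2-g_t^2\big).$$
The sum over $I$ telescopes to at most $\frac{pL^2\hat D^2}{4(1-\sigma)}\le\frac p4\big(\frac12+m\big)\hat D^2\le p\kappa\hat D^2$. $\square$

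**Lemma A.3 (Price inequality).** *Let $\sigma\in[0,1)$ be arbitrary, let $\zeta\in[0,1/\lambda]$, and let $(u,v)$ be the cost weights at $\theta(\zeta)$. Then*
$$(1+\zeta)u\le(1+\lambda)\zeta,\qquad(1+\zeta)v\le c^*(\lambda,\sigma).$$
*If $\sigma>0$ and $c^*(\lambda,\sigma)>1$, both are equalities for some $\zeta\in(0,1/\lambda)$.*

*Proof.* For $\sigma=0$, the claim follows directly from $c^*=1+1/\lambda$. For $\sigma>0$, substitution gives
$$u=\frac{(1+\lambda)\zeta}{1+\zeta},\qquad v=\frac{1-\lambda\zeta}{1+\zeta-(1-\sigma^2)(1+\lambda)\zeta}.$$
So the first inequality is an equality. With $c^*=1+b$, the second is equivalent to
$$(1-\sigma^2)(1+\lambda)(1+b)\zeta\le(1+\zeta)(b+\lambda\zeta)=(\sqrt\lambda+\sqrt b)^2\zeta+(\sqrt b-\sqrt\lambda\,\zeta)^2 .$$
Let $\phi=\arctan\sqrt\lambda+\arctan\sqrt b$. Then $(\sqrt\lambda+\sqrt b)^2=(1+\lambda)(1+b)\sin^2\phi$, and (3) gives $\arccos\sigma\le\phi<\pi/2$. This proves the inequality.

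If $b>0$, then $\phi=\arccos\sigma$, and equality holds at $\zeta=\sqrt{b/\lambda}$. This value is below $1/\lambda$ because $\phi<\pi/2$ means $\lambda b<1$. $\square$

A *stage* is a maximal interval on which $\hat D_t$ is constant and positive. Within a stage we drop the subscripts of $\hat D,G,H,M$. The *core* of an interval $[t_0,t_1]$ is $[t_0+p,\,t_1-q-1]$, which may be empty. Let $Z(I)=(1+\lambda)A(I)-C(I)$. Since $1+\lambda=(1+\mu)^2$,
$$Z(I)=\mu(1+\mu)A(I)+\sum_{t\in I}S_t-w\sum_{t\in I}\langle e^2\rangle_t. \tag{9}$$

**Lemma A.4.** *We always have $Y_{t+1}\ge Y_t-\Lambda e_t^2$. If $E=[t_0,t_1]$ lies in one stage and has core $I$, then*
$$Z(I)\le Y_{t_1}-Y_{t_0}+G,\qquad C(E\setminus I)\le(1+\eta)B(E\setminus I)+G .$$

*Proof.* The first claim follows from (4) and $S_t\ge0$.

All expert costs of steps in $I$ are revealed during $(t_0,t_1]$, and their refunds are credited during the same period. Hence (4) and (9) give
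$$Y_{t_1}-Y_{t_0}\ge Z(I)+w\sum_{i=0}^pk_i\Big(\sum_{t\in I}e_{t-i}^2-\sum_{t_0\le t<t_1}e_t^2\Big).$$
Each shift $I-i$ is contained in $[t_0,t_1)$ and omits at most $p+q$ of its steps. So the last term is at least $-(p+q)\Lambda\hat D^2\ge-G$.

Finally, $E\setminus I$ has at most $p+q+1$ steps. Apply Lemma A.1(b) to each with $\nu=\eta$. $\square$

**Proof of Theorem 4.1.**

*First bound.* We show by induction that $\Lambda e_t^2\le Y_t$. We have $Y_1\ge0$, and the claim at time $t-1$ gives $Y_t\ge0$ by Lemma A.4. So the claim holds under rules 1 and 2, and at paced steps with $\theta_t=0$.

At a paced step with $\theta_t>0$, we have $\zeta<1/\lambda$ and hence $\bar Y>M$. Therefore $Y_t>M-H\ge G\ge\Lambda e_t^2$, which completes the induction.

Now (4) and (9) give $(1+\lambda)A-C\ge Y_T-\Lambda e_T^2\ge0$.

*Second bound.* We show that $\sum_t\bar e_t^2\le\Delta^*(\lambda)$. This is clear if every $\bar e_t$ vanishes. Otherwise let $\tau$ be the last step with $\bar e_\tau>0$.

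If step $\tau$ is greedy, then $Y_\tau=\Lambda e_\tau^2$. If it is paced, then $\zeta>0$, so $\bar Y<2M$ and $Y_\tau<3M\le W_\tau$. In both cases, (4) and $\mu(1+\mu)/\Lambda=\mu^2/\kappa$ give
$$\frac{\mu^2}\kappa\sum_{t\le\tau}\mathrm{cost}_t^\pi\le\sum_{t\le\tau}(e_t^2+2e_t\bar e_t)=\sum_{t\le\tau}(g_t^2-\bar e_t^2).$$
Thus $\sum_t\bar e_t^2\le\Delta^*(\lambda)$. Summing Lemma A.1(b) and optimizing over $\nu$ proves the second bound.

*Third bound.* Before the first stage, $C_t=B_t$. Since $W_t$ is nondecreasing, each stage consists of a greedy interval followed by a paced interval, either of which may be empty.

*Step 1: the greedy interval.* Call it $E=[t_0,t_1]$. Sum Lemma A.1(c) over its core $I$, with $\nu=\eta m/(4\Lambda)\le1$. This gives
$$C(I)-B(I)\le\frac{W_{t_1}}\nu+\nu\Lambda\sum_{t\in E}\bar e_t^2 .$$
Here $W_{t_1}<3M$. Strong convexity and nonnegativity at the midpoint of $x_t$ and $\tilde x_t$ give $\bar e_t^2\le4(C_t+B_t)/m$. With Lemma A.4, we obtain
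$$(1-\eta)C(E)\le(1+2\eta)B(E)+\frac{12\Lambda M}{\eta m}+G. \tag{10}$$

*Step 2: one epoch.* Let $E=[t_0,t_1]$ be an epoch with price $\zeta$ and core $I$. Lemmas A.2 and A.3 give
$$(1+\zeta)C(I)\le\zeta(1+\lambda)A(I)+c^*B(I)+(1+\zeta)G ,$$
that is, $C(I)\le c^*B(I)+\zeta Z(I)+(1+\zeta)G$. By Lemma A.4,
$$C(E)\le(1+\eta)c^*B(E)+\zeta(Y_{t_1}-Y_{t_0})+2(1+1/\lambda)G .$$

Define the potential $\Psi(y)=\frac1\lambda\int_0^y\min\{1,[2-z/M]^+\}\,dz$. For $y\ge0$ it takes values in $[0,2M/\lambda]$. Its derivative lies in $[0,1/\lambda]$, is $\frac1{\lambda M}$-Lipschitz, and equals $\zeta$ at $Y_{t_0}$. Since $|Y_{t_1}-Y_{t_0}|<H$,
$$\zeta(Y_{t_1}-Y_{t_0})\le\Psi(Y_{t_1})-\Psi(Y_{t_0})+\frac{H^2}{2\lambda M}.$$
If another epoch follows, Lemma A.4 gives $\Psi(Y_{t_1})\le\Psi(Y_{t_1+1})+G/\lambda$. So the potentials telescope across the epochs of a stage, with an error per epoch of at most
$$3(1+1/\lambda)G+\frac{H^2}{2\lambda M}\le\eta H .$$
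For the union $U$ of the first $J$ epochs of the stage, this yields
$$C(U)\le(1+\eta)c^*B(U)+2M/\lambda+\eta JH. \tag{11}$$

*Step 3: counting epochs.* Let $J$ be the index of the last epoch of the stage with $\bar Y<2M$, or $0$ if there is none. Between consecutive epochs, $\bar Y$ rises or falls by at least $H$. Let $J_+$ and $J_-$ count the rises and falls among the first $J$ epochs.

By Lemma A.4, a fall has size at most $H+G\le2H$. Since $\bar Y\ge0$, it follows that $J_+H\le2J_-H+2M$.

Suppose an epoch $E=[t_0,t_1]$ ends with a fall. Apply Lemma A.4 to $[t_0,t_1+1]$, whose core $I$ lies in $E$. This gives $-C(E)\le Z(I)\le-H+G$, so $C(E)\ge H/2$. Therefore
$$JH\le3J_-H+2M+H\le6C(U)+3M .$$

After $U$, we have $\theta_t=1$ for the rest of the stage. There $C_t=B_t$, except on the first $p$ steps, where Lemma A.1(b) applies. By (11), the whole paced interval $V$ satisfies
$$(1-6\eta)C(V)\le(1+\eta)c^*B(V)+2(1+1/\lambda)M. \tag{12}$$

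*Step 4: summing over stages.* The value of $M$ at least quadruples from one stage to the next, and $\hat D_T\le2D$. So the values of $M$ sum to at most $\frac{16}3N^2(p+q+1)(\Lambda+\kappa/\eta)D^2$.

Add (10) and (12) over all stages. Since $\frac1{1-6\eta}\le\frac74$ and $\frac{1+2\eta}{1-6\eta}\le1+\varepsilon$, the third bound follows with
$$\Gamma=10N^2\Big(\Lambda+\frac\kappa\eta\Big)\Big(3+\frac3\lambda+\frac{12\Lambda}{\eta m}\Big).\qquad\square$$

### A.2 Proof of Theorem 4.2

*Setup.* Let $\mathcal X=[0,1]\times\{0\}$, with all initial actions equal to $(0,0)$. The advisers play $x_t^\pi=(0,0)$ and $\tilde x_t=(1,0)$. Write the algorithm's action as $(\theta_t,0)$. The hitting costs are $f_t(x)=\frac m2\|x-(y_t,0)\|^2$. Since the algorithm is deterministic, we may build the instance adaptively.

Call a pair $u,v\in(0,1)$ *hard* if, against every algorithm, we can force $C-uA-vB\ge\xi T-O(1)$ for some $\xi>0$. A hard pair rules out every $c$ with
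$$\frac u{1+\lambda}+\frac vc\ge1, \tag{13}$$
because attaining such a $c$ would give $uA+vB\ge C-o(T)$.

For $s=u+v>1$, completing the square gives
$$\max_y\big[(z-y)^2-u(z_0-y)^2-v(z_1-y)^2\big]=\frac{u(z-z_0)^2+v(z-z_1)^2-uv(z_0-z_1)^2}{s-1}, \tag{14}$$
with maximizer $y=(uz_0+vz_1-z)/(s-1)$. At $(z,z_0,z_1)=(\theta,0,1)$ and $(0,\theta,1-\theta)$, the maximum equals $Q_-(\theta)$ and $Q_+(\theta)$ respectively, where
$$Q_\pm(\theta)=\frac{u(1-v)\theta^2+v(1-u)(1-\theta)^2\pm2uv\,\theta(1-\theta)}{s-1}.$$

*Choice of the pair.* Let $1\le c<c^*$. By continuity, choose $\sigma'\in(\sigma,1)$ with $c^*(\lambda,\sigma')>c$. Apply the equality case of Lemma A.3 with $\sigma'$. It gives $\theta^*\in(0,1)$ whose cost weights $(u,v)$ satisfy (13). From (7),
$$\frac{1-u}u=\frac{\sigma'\theta^*}{1-\theta^*},\qquad\frac{1-v}v=\frac{\sigma'(1-\theta^*)}{\theta^*},\qquad s-1=(1-\sigma'^2)uv. \tag{15}$$
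With $K=\sigma'/\big((1-\sigma'^2)\theta^*(1-\theta^*)\big)$, substitution gives
$$Q_\pm(\theta)=K(\theta-\theta^*)^2\pm\frac{2\theta(1-\theta)}{1\mp\sigma'}. \tag{16}$$

*Hitting costs.* Suppose first that $q\ge1$. Choose $y_t=(v-\theta_t)/(s-1)$ and reveal it at time $t+1$. The hitting costs contribute $mQ_-(\theta_t)$ to $2(C_t-uA_t-vB_t)$.

*Switching costs.* Set
$$\hat\theta_t=\frac1L\sum_iL_i\theta_{t-i},\qquad r_t=L\,\frac{u\hat\theta_t+v(1-\hat\theta_t)}{s-1}\ge\frac{Luv}{s-1}=\frac L{1-\sigma'^2}.$$
By (2), $L^2\ge(1-\sigma')/2\ge(1-\sigma'^2)^2/4$, so $r_t\ge\frac12$. The point $P_t=\big(\frac12,\sqrt{r_t^2-1/4}\big)$ is at distance $r_t$ from both advisers.

Let $\gamma_t:\mathbb R\to\mathbb R^2$ be the following unit-speed path with $\gamma_t(0)=P_t$. For negative arguments it follows the ray from $P_t$ through $(0,0)$. For positive arguments it follows the ray from $P_t$ through $(1,0)$. Define
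$$\delta_t(z_{t-p:t-1})=\gamma_t\Big(\sum_iL_i\big(z_{t-i}^{(1)}-\theta_{t-i}\big)\Big),$$
where $z^{(1)}$ is the first coordinate. This map satisfies Assumption 2 and is determined before step $t$.

For $t>p$, twice the switching costs of the algorithm, the expert and the ML model are
$$r_t^2-\theta_t(1-\theta_t),\qquad(r_t-L\hat\theta_t)^2,\qquad\big(r_t-L(1-\hat\theta_t)\big)^2 .$$
By (14),
$$2(C_t-uA_t-vB_t)=L^2Q_+(\hat\theta_t)+\chi(\theta_t),\qquad\text{where }\chi(\theta)=mQ_-(\theta)-\theta(1-\theta).$$

*Summation.* The function $\chi$ is convex and bounded on $[0,1]$, so Jensen's inequality gives $\sum_t\chi(\theta_t)\ge\sum_t\chi(\hat\theta_t)-O(1)$. By (16),
$$L^2Q_+(\theta)+\chi(\theta)=(m+L^2)K(\theta-\theta^*)^2+\theta(1-\theta)\Big(\frac{2L^2}{1-\sigma'}-1-\frac{2m}{1+\sigma'}\Big). \tag{17}$$
The last factor is positive because $\sigma'>\sigma$. Since $\theta^*\in(0,1)$, (17) has a positive minimum on $[0,1]$. Hence $(u,v)$ is hard.

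*The case $q=0$.* Use the constant context $y_t=(v-\theta^*)/(s-1)$. This subtracts $m(\theta-\theta^*)^2/(s-1)$ from $\chi$, which remains convex. It therefore suffices to show that $(m+L^2)K(s-1)>m$.

By (2), $m+L^2>2m/(1+\sigma')$. By (7) and the AM–GM inequality,
$$K(s-1)=\frac{\sigma'}{(1-\theta^*+\sigma'\theta^*)\big(\theta^*+\sigma'(1-\theta^*)\big)}\ge\frac{4\sigma'}{(1+\sigma')^2}.$$
Finally, $8\sigma'\ge(1+\sigma')^3$ on $[\frac14,1]$, because the difference is concave and nonnegative at both endpoints. $\square$

### A.3 Proof of Proposition 4.3

We keep the action set, advisers and delayed hitting costs of Appendix A.2.

**(a)** Choose $\sigma'\in(\sigma_0,1)$ with $c^*(\lambda,\sigma')>c$, and take $(u,v)$ satisfying (13) and (15). Put $\gamma=(1-\sigma)/2$. Equality in (2) reads $L^2=\gamma+\frac{m\gamma}{1-\gamma}$. Hence $l=\sqrt{L^2-\gamma^2}$ is positive and
$$m+(1-\gamma)^2+l^2=l^2/\gamma .$$
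Let $\bar\theta=v/s$ and $h=uv/s$, so that $Q_-(\theta)=\frac s{s-1}(\theta-\bar\theta)^2-h$. For a constant $r$ chosen below, use the $L$-Lipschitz map
$$\delta(z)=\Big(\bar\theta+\gamma(z^{(1)}-\bar\theta),\ \ r-l\,|z^{(1)}-\bar\theta|\Big).$$

After the first step, twice the $(u,v)$-weighted switching cost of the advisers is $(1-\gamma)^2h+sr^2-4rlh+l^2h$. Twice the algorithm's switching cost at time $t+1$ is at least $r^2-2rl|\theta_t-\bar\theta|$.

Pair these terms with $mQ_-(\theta_t)$ and minimize over $\theta_t$. Apart from $O(1)$ boundary terms, each step contributes to $2(C-uA-vB)$ at least
$$4rlh-r^2(s-1)\Big(1+\frac{l^2}{ms}\Big)-\frac{l^2h}\gamma .$$
At the maximizing $r$, this is positive exactly when $4\gamma>(1-\sigma'^2)(s+l^2/m)$.

By (15), $1/(uv)\ge(1+\sigma')^2$, and so $s\le\frac2{1+\sigma'}\le\frac1{1-\gamma}$. Therefore
$$(1-\sigma'^2)\Big(s+\frac{l^2}m\Big)<\frac{1-\sigma^2}{1+L^2/m}\cdot\frac{1+L^2/m}{1-\gamma}=4\gamma ,$$
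and $(u,v)$ is hard.

**(b)** Let $l=\sqrt{L^2-1}$ and choose $u=v$ with $1+\frac m{l^2}<\frac1u<\frac1{1+\lambda}+\frac1c$. Then $u\in(\frac12,1)$ and (13) holds. Use
$$\delta(z)=\big(z^{(1)},\ l\min\{z^{(1)},1-z^{(1)}\}\big).$$
The advisers have no switching cost after the first step. Pairing terms as in (a), each step contributes at least $mQ_-(\theta_t)+l^2\min\{\theta_t,1-\theta_t\}^2$.

By symmetry, assume $\theta_t=\theta\le\frac12$. Multiplied by $2u-1$, this contribution equals
$$\big(mu(1-u)+l^2(2u-1)\big)\theta^2-2mu^2\theta(1-\theta)+mu(1-u)(1-\theta)^2 .$$
As a quadratic form in $(\theta,1-\theta)$, it has a positive diagonal and determinant $mu(2u-1)\big(l^2(1-u)-mu\big)>0$. So it has a positive minimum on $[0,\frac12]$, and $(u,v)$ is hard. $\square$

### A.4 Proof of Proposition 4.4

Let $\mathcal X=[0,1]$, $\delta\equiv0$, $x_t^\pi=0$ and $f_t(x)=\frac\beta2(x-y_t)^2$, with $y_t$ revealed at time $t+1$. Put $Z_t=Z([1,t-1])$. On such instances, RCL's constraint [1, Eq. (1)] takes the form $K_0x_t^2\le Z_t$ for a constant $K_0>0$, and RCL projects $\tilde x_t$ onto this set. Fix $r\in(0,1)$ and use two kinds of steps.

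- If $Z_t\ge K_0r^2$, set $\tilde x_t=r$ and $y_t=0$. Then $x_t=r$, $A_t=0$ and $C_t=B_t=(1+\beta)r^2/2$.
- Otherwise set $\tilde x_t=y_t=1$. Then $x_t<r$, $A_t=\beta/2$, $B_t=1/2$ and $C_t\ge\beta(1-r)^2/2$.

The slack $Z_t$ stays bounded, so the number $J$ of steps of the second kind is $\Theta(T)$. Moreover,
$$C=\frac{(1+\lambda)\beta J}2-O(1),\qquad B\le C-\frac J2\big(\beta(1-r)^2-1\big).$$
Any ratio attained by RCL is therefore at least $\frac{1+\lambda}{1+\lambda-(1-r)^2+1/\beta}$. Letting $r\to0$ completes the proof. $\square$
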